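\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Limits of Offline Policy Evaluation and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log of past decisions shows outcomes only for the actions that were taken. To evaluate or learn a new policy from such a log, one assumes that the rewards, the logging policy or the value functions lie in known classes. The doubly robust estimator and its descendants give sufficient conditions for success. We give a necessary and sufficient condition, for arbitrary classes and any fixed horizon.

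There is a single obstruction: a class that shatters many contexts can imitate a hidden confounder. We prove that the limiting minimax loss \emph{equals} the largest loss that remains, with infinite data, under the confounders that the class can imitate. The size $d$ of the largest harmful shattered set controls the sample complexity. At fixed accuracy, $O(d)$ episodes suffice and $\Omega(\sqrt d)$ are necessary, and both orders occur. The theorem is stated for finite-valued classes and is applied to real-valued ones by rounding. For contextual bandits it gives an exact formula for every model of rewards and logging, with no overlap assumption. For longer horizons it determines how far sequential double robustness extends.
\end{abstract}

\section{Introduction}

Hospitals and recommender systems keep records of the situations they faced, the actions they took and the feedback they received. We would like to use these records to estimate the value of a new policy, or to find a good one. With one decision per episode this is the offline contextual bandit problem. With several it is the problem of dynamic treatment regimes, or offline reinforcement learning.

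Two kinds of theory say when the task can be done. The first analyzes particular estimators. For instance, \citet{DLL} show that the doubly robust (DR) estimator succeeds given a good model of either the rewards or the logging policy. Such conditions are sufficient but not necessary. The second studies \emph{identification}, that is, whether the exact distribution of the log determines the answer. Identification is necessary but not sufficient for a guarantee at any finite sample size \citep{RR}. In binary classification the corresponding gap is closed by the VC dimension. This paper closes it for offline decision making.

For example, let $p$ be the probability that the action of interest is logged in a context, and let $\varrho$ be its reward. In one world, a third of the contexts have $(\varrho,p)=(1,1)$ and the rest have $(0,\frac12)$. In another, a third have $(0,1)$ and the rest have $(1,\frac12)$. The action has value $\frac13$ in the first world and $\frac23$ in the second. Yet both logs show the action two thirds of the time, with success on half of those occasions. If the model allows the two kinds of context to be scattered at random over a huge set, then seeing a context reveals nothing about its kind. The kind acts as a hidden confounder, although nothing is hidden.

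We prove that, suitably generalized, \emph{this is the only way in which evaluation or learning can fail}. We describe such constructions by finite objects called patterns. Each pattern $P$ has a cost $\Gamma(P)$, the value of an identification problem that involves neither the sample size nor the function class. If $R_n$ is the minimax loss from $n$ episodes, our main result (Theorem~\ref{thm:main}) states that
\[
 \lim_{n\to\infty}R_n=\sup\{\Gamma(P):\text{the class shatters $P$ on arbitrarily many contexts}\}.
\]
It also bounds the sample complexity from both sides by the number of shattered contexts. The lower bound is in Section~\ref{sec:lower}. The main contribution is the upper bound in Section~\ref{sec:upper}, which turns an identification argument into a finite-sample guarantee. Section~\ref{sec:apps} applies the result to contextual bandits and to sequential double robustness.

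\subsection{Prior Work}

Doubly robust methods come from the missing-data literature \citep{RRZ}. They have been developed for policy learning \citep{DLL,AW} and for sequential decisions \citep{JL,Luedtke,RRB}. Their optimality has been studied in structure-agnostic models, which fix error budgets for the two fitted functions and take the worst case compatible with them \citep{BKW,JS,GYCF,Gu}. \citet{Zeng} treat discrete contexts. \citet{Cai} characterize identifiability of treatment effects for general classes and give sufficient conditions for estimation. We instead characterize what finite samples can achieve for each given class.

Shattering characterizes binary classification \citep{VC,BEHW}, learning of real-valued functions \citep{ABCH}, partial concepts \citep{AHHM} and list learning \citep{CP}. Closest in spirit, \citet{HP} characterize several supervised tasks involving two classes by the sets that both classes shatter. Each of these results treats particular tasks. Our theorem derives the appropriate notion of shattering from the task. It allows the loss to be unobserved and the unknown functions to be coupled in any way.

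In reinforcement learning, the decision-estimation coefficient \citep{DEC} measures the cost of exploration and leaves the cost of estimation as a separate factor. Offline, \citet{XJ} compare value functions by aggregating states, and \citet{FKSX} and \citet{Jia} prove lower bounds by planting hidden structure in a large state space. \citet{Jia} also show that coverage in an aggregated process governs policy evaluation with a realizable value function. Our patterns combine aggregation with shattering, which is needed when the class is too large to be learned.

Several tools are borrowed. The lower bound uses the randomization of \citet{RR} and the state duplication just mentioned. The upper bound uses the conditioning argument of \citet{Montanari} and \citet{RT}, the enumeration of labelings of a small sample as in \citet{Hopkins}, and a weighted form of the lemma of \citet{Pajor}. Passing from entropy to shattering is also a theme in dynamics \citep{KL}.

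\section{Problem Definition and Approach}
\label{sec:def}

Fix a horizon $H$, actions $\A=\{1,\dots,k\}$, a finite feedback set $\mathcal O$ and a finite set $Z$ of \emph{labels}. A \emph{process} $M$ has finitely many states, named by integers and divided into $H$ layers. There is no bound on their number. Each state $s$ has a label $z(s)\in Z$ and expected rewards $\varrho_a(s)\in[0,1]$. A logged episode is generated as follows:
\begin{itemize}
\item A state $s_1$ is drawn from an initial distribution on the first layer.
\item At step $h$, the logging policy draws $a_h\sim p(\cdot\mid s_h)$.
\item Feedback $o_h\in\mathcal O$ and, if $h<H$, a state $s_{h+1}$ in the next layer are drawn from a law depending on $(s_h,a_h)$.
\end{itemize}
A policy $\pi$, possibly randomized and history dependent, has value $V^\pi=\E_\pi[\frac1H\sum_h\varrho_{a_h}(s_h)]$.

Modeling assumptions come in two parts. The \emph{specification} is a set $\M$ of processes together with a target $v:\M\to[0,1]$. It says what the labels mean. We require only that $\M$ be closed, and $v$ unchanged, under renaming and \emph{splitting} of states. Splitting replaces every state by $N$ identical copies and picks a fresh uniform copy at each visit. The \emph{class} is an arbitrary set $\Theta$ of maps from a context space $\X$ to $Z$. It says how labels may depend on contexts.

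For example, a label may list a rounded reward prediction, a rounded logging probability and the action of a comparison policy, whose value is $v$. The specification may say that the predictions are accurate at every state, or on average, or that at least one of them is. It may also impose Bellman equations, coverage conditions or reward gaps. All of these are preserved by splitting.

An \emph{instance} $I=(M,x,\theta)$ consists of $M\in\M$, a context $x(s)\in\X$ for each state, and $\theta\in\Theta$ with $z(s)=\theta(x(s))$ for all $s$. Several states may share a context. We assume that an instance exists. The learner knows $\M$, $v$ and $\Theta$, and receives $n\ge1$ independent episodes $(s_h,x(s_h),a_h,o_h)_{h\le H}$. It sees labels and rewards only to the extent that these reveal them.

There are two tasks. In \emph{evaluation}, the decision is a number $u\in[0,1]$ and the loss is $|u-v(M)|$. In \emph{learning}, the decision is a policy $\pi$, which sees the same information as appears in an episode, and the loss is $v(M)-V^\pi$. For either task let
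\[
 R_n=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E[\text{loss}],
 \qquad R_\infty=\lim_{n\to\infty}R_n .
\]
The limit exists because $R_n$ is nonincreasing.

For evaluation we assume nothing more and put $K=1$. For learning we assume that, throughout $\M$, $p(a\mid s)\ge\kappa>0$ in all layers \emph{except the last}, and put $K=\kappa^{-(H-1)}$. This assumption is vacuous for contextual bandits. It implies that the probability of visiting any given set of states, under any policy, is at most $K$ times that probability under the logging policy.

\subsection{Existing Approaches}

The usual approach is to estimate some part of $\theta$. Suppose that $H=1$, and that $\hat\varrho$ and $\hat p$ estimate the reward and logging probability of the target action. \citet[Theorem~1]{DLL} show that the DR estimator has bias $|\E_x[\Delta\delta]|$, where $\Delta=\hat\varrho-\varrho$ and $\delta=1-p/\hat p$. So it is enough that one of the two functions can be learned.

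This is not necessary. Take a model that allows every assignment of the pairs $(\varrho,p)=(1,1)$ and $(0,\frac12)$ to infinitely many contexts. Neither function can be learned, but $\varrho=2p-1$, so the frequency of the action reveals its value. The model with pairs $(0,1)$ and $(1,\frac12)$ is equally easy. Their union contains the two worlds of the introduction and is hard. A general criterion must therefore compare several shattered families with one another.

\subsection{Patterns and Their Cost}

A \emph{pattern} $P$ has $B\ge1$ \emph{worlds}, a finite nonempty set $T$ of \emph{types}, and nonempty label sets $A_{b,t}\subseteq Z$ and $L_b\subseteq Z$ for $b\le B$ and $t\in T$. The set $A_{b,t}$ lists the labels that type $t$ may conceal in world $b$. The set $L_b$ is bookkeeping for labels that occur only on rare states.

The class $\Theta$ \emph{$d$-shatters} $P$ if there are contexts $x_{t,i}$, for $t\in T$ and $i\le d$, with the following property. For every world $b$ and every choice of labels $z_{t,i}\in A_{b,t}$, some $\theta\in\Theta$ satisfies
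\[
 \theta(x_{t,i})=z_{t,i}\ \text{ for all }t,i,
 \qquad\text{and}\qquad L_b\subseteq\theta(\X).
\]
The contexts need not be distinct. We say that $P$ is \emph{always shattered} if it is $d$-shattered for every $d$. Shattering depends only on the class.

An \emph{$\eta$-realization} of $P$ consists of processes $M_1,\dots,M_B\in\M$ and maps $\tau_b$ from the states of $M_b$ to $T\cup\{\bot\}$. To \emph{mask} an episode of $M_b$, replace each state $s$ by $\tau_b(s)$, keeping the actions and feedback. We require that:
\begin{enumerate}
\item $M_b$ uses only labels in $L_b$, and its states of type $t\in T$ have labels in $A_{b,t}$;
\item a logged episode of $M_b$ visits type $\bot$ with probability at most $\eta$;
\item the laws of a masked logged episode in any two worlds are within $\eta$ in total variation.
\end{enumerate}
A \emph{masked decision} is a number (for evaluation), or a deterministic policy that sees only the masked history (for learning). The \emph{regret} of the realization is
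\[
 \min_{\text{masked decisions}}\ \frac1B\sum_{b=1}^B(\text{loss in }M_b).
\]
Let $\Gamma^\eta(P)$ be the supremum of the regret over $\eta$-realizations, or $-\infty$ if there are none. The \emph{cost} of $P$ is
\[
 \Gamma(P)=\lim_{\eta\downarrow0}\Gamma^\eta(P)\ \in\ [-1,1]\cup\{-\infty\}.
\]
The cost depends only on the specification. It is a regret under partial identification in the sense of \citet{Manski}: the states are hidden, and the worlds have the same observable law.

\section{Lower Bound Analysis}
\label{sec:lower}

Suppose that $\Theta$ $d$-shatters $P$, and fix an $\eta$-realization. We build a random instance in which seeing states and contexts is no better than seeing types. Put $N=\lfloor d/|Z|\rfloor$. The bound below is trivial unless $|Z|H^2(n+1)^2<2d$, so we may assume $N\ge(n+1)H$.

Draw a world $b$ uniformly, and split each state $s$ of $M_b$ into copies $(s,j)$, $j\in[N]$. Name the copies by a uniformly random injection into a large finite set that does not depend on $b$. For each $t\in T$, independently draw a uniform injection $\iota_t:Z\times[N]\to[d]$. By shattering, there is $\theta\in\Theta$ whose range contains $L_b$ and which satisfies
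\[
 \theta(x_{t,\iota_t(z,j)})=z\qquad\text{for all }t\in T,\ z\in A_{b,t},\ j\in[N].
\]
If $\tau_b(s)=t\in T$, give $(s,j)$ the context $x_{t,\iota_t(z(s),j)}$. If $\tau_b(s)=\bot$, give it any context at which $\theta$ equals $z(s)$. The result is an instance.

Run any algorithm on $n$ logged episodes. For learning, run its policy for one more episode, and use the average of $\varrho_{a_h}(s_h)$ along that episode in place of $V^\pi$. This preserves the expected loss. Given $b$, the loss lies in an interval of length one.

The copy numbers of all visits can be drawn in advance, independently of everything else. They are distinct except with probability
\[
 \frac{(n+1)^2H^2}{2N}\le\frac{|Z|H^2(n+1)^2}{d}.
\]
Condition on distinct copy numbers. Each visit then queries the random injections at new arguments. Until type $\bot$ is visited, a visit to type $t$ therefore shows a uniform unused name and the context $x_{t,i}$ for a uniform index $i$ not yet used with $t$. This holds whatever $b$ and the underlying states are.

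An algorithm that sees only masked episodes can generate such names and contexts by itself. The simulation fails only if $\bot$ is visited, which has probability at most $(n+K)\eta$. Now give the simulator masked logged episodes from $M_1$ in place of $M_b$. This changes its expected loss by at most $n\eta$. Its output becomes a mixture of masked decisions that is independent of $b$, so its expected loss is at least the regret of the realization. Taking the supremum over realizations and letting $\eta\to0$ gives the following bound.

\begin{theorem}
\label{thm:lower}
If $\Theta$ $d$-shatters $P$, then for every $n\ge1$,
\[
 R_n\ge\Gamma(P)-\frac{|Z|H^2(n+1)^2}{d}.
\]
\end{theorem}

\section{Upper Bound Analysis}
\label{sec:upper}

We now show that there is no other source of hardness. By the minimax argument in Appendix~\ref{app:minimax}, it suffices to bound the expected loss when the true instance $I_0$ is drawn from a known, finitely supported prior. Our algorithm draws $B$ instances from the posterior and treats them as worlds. We show that they usually realize a shattered pattern, and that a decision which is good for them is also good for $I_0$.

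We need one combinatorial fact, proved in Appendix~\ref{app:pajor}.

\begin{lemma}
\label{lem:pajor}
Let $q=q_1\otimes\dots\otimes q_D$ be a product distribution on a finite product space, and let $W$ be a subset of that space. For each $j$, let $A_j$ be a nonempty set whose elements each have $q_j$-probability at least $\alpha$. Call $F\subseteq[D]$ \emph{full} for $W$ if the projection of $W$ onto $F$ contains $\prod_{j\in F}A_j$. If $F$ includes each coordinate independently with probability $\alpha$, then $\Pr(F\text{ is full for }W)\ge q(W)$.
\end{lemma}

\paragraph{Constants.}
Fix $\eps\in(0,\frac15)$ and put $B=\lceil(kK/\eps)^2\rceil$. Let $\U$ be the set of $B$-tuples $t=(t_1,\dots,t_B)$ of nonempty subsets of $Z$. Let $\mathcal P$ be the finite family of patterns with $B$ worlds, $T\subseteq\U$ and $A_{b,t}=t_b$. Choose $\eta\in(0,\eps/K]$ such that $\Gamma^\eta(P)\le\Gamma(P)+\eps$ for all $P\in\mathcal P$, and set
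\[
 \xi=\frac\eta8,\qquad
 \lambda=\frac{\eps\xi}{BH|Z|},\qquad
 \varphi=\frac{\eps\xi}{2H|\U|},\qquad
 \alpha=\lambda^B,\qquad
 \zeta=\frac{\eps\alpha\varphi}{16B}.
\]
None of these depends on $\Theta$ or on the prior. Given $d\ge1$, put
\[
 D=\Bigl\lceil\frac{16(d+\ln|\U|)}{\alpha\varphi}\Bigr\rceil=O(d),
 \qquad
 \gamma=\max\{\Gamma(P):P\in\mathcal P\text{ is $d$-shattered}\},
\]
with $\max\emptyset=-\infty$.

\paragraph{Making the labels nearly independent.}
In each episode $i$, pick an independent uniform step, and let $X_i$ be the context at that step. Write $S$ for the $n$ episodes together with these choices. For the true $\theta$, let $Y_i=\theta(X_i)$ and $L=\theta(\X)$. Extend the sequence of episodes indefinitely for the analysis. By exchangeability, the conditional entropies
\[
 e_j=\Ent(Y_{j+1}\mid L,X_1,\dots,X_{j+1},Y_1,\dots,Y_j)
\]
are nonincreasing, and they lie in $[0,\ln|Z|]$. Hence some multiple $m$ of $D$, with $0\le m\le D\ln|Z|/\zeta$, satisfies $e_m-e_{m+D}\le\zeta$. Note that $m=O(d)$.

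Let $G=(L,X_1,Y_1,\dots,X_m,Y_m)$. Let $q_G(\cdot\mid x)$ be the law of $Y_{m+1}$ given $G$ and $X_{m+1}=x$, taken to be uniform when the conditioning event is null. The set of likely labels,
\[
 A_G(x)=\{z:q_G(z\mid x)\ge\lambda\},
\]
is nonempty, and
\begin{equation}
\label{eq:likely}
 \Pr\bigl(Y_{m+1}\notin A_G(X_{m+1})\bigr)\le|Z|\lambda .
\end{equation}

Let $J=\{m+1,\dots,m+D\}$. Let $\mu$ be the law of $Y_J$ given $(G,X_J)$, let $W$ be its support, and let $q=\bigotimes_{j\in J}q_G(\cdot\mid X_j)$. Every vector in $W$ is the restriction to $X_J$ of a member of $\Theta$ with range $L$. The chain rule and exchangeability give
\[
 \Ent(Y_J\mid G,X_J)\ge\sum_{j\in J}\Ent(Y_j\mid G,X_J,Y_{J\setminus\{j\}})=De_{m+D-1}.
\]
Also $\E[-\ln q(Y_J)]=De_m$, and $-\ln q(W)\le\mathrm{KL}(\mu\|q)$ by Jensen's inequality. Therefore
\begin{equation}
\label{eq:support}
 \E[-\ln q(W)]\le D(e_m-e_{m+D-1})\le\zeta D .
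\end{equation}

\paragraph{The algorithm.}
Draw instances $I_b=(M_b,x_b,\theta_b)$, $b=1,\dots,B$, independently from the posterior given the episodes. Define $L_b,G_b,q_b,W_b$ as above, using $\theta_b$ in place of the true $\theta$. Assign to each context the type
\[
 \tau(x)=\bigl(A_{G_1}(x),\dots,A_{G_B}(x)\bigr)\in\U .
\]
Output the number, or the deterministic policy seeing only the $\tau$-masked history, that minimizes the average loss on $I_1,\dots,I_B$.

Given $S$, the instances $I_0,I_1,\dots,I_B$ are independent and identically distributed. In particular, each pair $(I_b,S)$ has the same law as $(I_0,S)$.

For learning we also need an importance-weighting identity. For an episode of $I_b$ and a deterministic policy $\pi$, let $\pi_{h,a}$ indicate that $\pi$ agrees with the first $h-1$ logged actions and then chooses $a$. Using the rewards and logging policy of $M_b$, put
\[
 g^b_{h,a}=\frac{\varrho_a(s_h)}{\prod_{j<h}p(a_j\mid s_j)},
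 \qquad
 g^b(\pi)=\frac1H\sum_{h,a}\pi_{h,a}\,g^b_{h,a}.
\]
Both quantities lie in $[0,K]$. The mean of $g^b(\pi)$ over a logged episode of $I_b$ is the value $V_b^\pi$ of $\pi$ in $I_b$.

\paragraph{Four likely events.}
Write $\hat\E$ for the average over episodes $m+D+1,\dots,n$.

\emph{(i) Empirical averages are accurate.} Given $X_1,\dots,X_m$, the map $\tau$ belongs to a family of at most $(2^{|Z|}|Z|^m)^B=e^{O(d)}$ maps. For each map in the family, consider the indicators of all events about the masked episode. For learning, consider also $g^b(\pi)$ for all masked policies $\pi$. The number of functions per map is a constant.

Condition on $I_0$ and $X_1,\dots,X_m$, and take $b=0$. If $n\ge Cd$ for a large enough constant $C$, Hoeffding's inequality and a union bound show that all these empirical averages are within $\xi$ of their means, except with probability $\eps/(K(B+1))$. Since $(I_b,S)$ has the law of $(I_0,S)$, the same holds for each $I_b$. So it holds for all $b=0,\dots,B$ with probability at least $1-\eps/K$.

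\emph{(ii) Rare types are seldom visited.} Let $T$ be the set of types that occur at least $\varphi D$ times among $\tau(X_j)$, $j\in J$. It is nonempty. Fix $i>m+D$. The posterior is symmetric in the episodes, so the $D+1$ types $\tau(X_j)$, $j\in J\cup\{i\}$, are exchangeable. At most $|\U|(\varphi D+1)$ of them occur fewer than $\varphi D$ times among the others. Since $\varphi D\ge1$,
\[
 \Pr(\tau(X_i)\notin T)\le2|\U|\varphi .
\]
The step chosen in episode $i$ is independent of that episode, of $\tau$ and of $T$. So episode $i$ contains a type outside $T$ with probability at most $2H|\U|\varphi=\eps\xi$. By Markov's inequality, the $\hat\E$-fraction of such episodes is at most $\xi$ with probability at least $1-\eps$.

\emph{(iii) Unlikely labels are seldom visited.} Let $u_b$ be the probability that a fresh logged episode of $I_b$ visits a state whose label is outside $A_{G_b}(x_b(s))$. By \eqref{eq:likely}, $\E u_b=\E u_0\le H|Z|\lambda$. Thus $\sum_{b=1}^Bu_b\le\xi$ with probability at least $1-\eps$.

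\emph{(iv) The supports are large.} By \eqref{eq:support} and Markov's inequality, with probability at least $1-\eps$,
\[
 \prod_{b=1}^Bq_b(W_b)\ge e^{-B\zeta D/\eps}=e^{-\alpha\varphi D/16}.
\]

\paragraph{The sampled instances realize a shattered pattern.}
Suppose that all four events hold. Let $P\in\mathcal P$ be the pattern with types $T$ and sets $L_1,\dots,L_B$.

Regard $W_1\times\dots\times W_B$ as a subset of $(Z^B)^J$. Apply Lemma~\ref{lem:pajor} with the distribution $\bigotimes_bq_b$ and the sets $A_j=\prod_bA_{G_b}(X_j)$, whose elements have probability at least $\lambda^B=\alpha$. By (iv), the random set $F\subseteq J$ is full with probability at least $e^{-\alpha\varphi D/16}$. By the Chernoff bound, the probability that $F$ has fewer than $\alpha\varphi D/2$ indices of some type in $T$ is at most
\[
 |\U|\,e^{-\alpha\varphi D/8}<e^{-\alpha\varphi D/16}.
\]
Hence some full set has at least $\alpha\varphi D/2\ge d$ indices of every type in $T$. The contexts at these indices show that $\Theta$ $d$-shatters $P$.

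Next, put $\tau_b(s)=\tau(x_b(s))$ if this type is in $T$ and the label of $s$ is in $A_{G_b}(x_b(s))$. Otherwise put $\tau_b(s)=\bot$. By (i)--(iii), a logged episode of $M_b$ visits $\bot$ with probability at most $3\xi$. By (i), the $\tau$-masked laws of any two worlds are within $2\xi$. Their laws when masked by the maps $\tau_b$ are therefore within $8\xi=\eta$. So $(M_b,\tau_b)_{b\le B}$ is an $\eta$-realization of $P$.

It follows that some masked decision has average loss at most $\Gamma^\eta(P)\le\gamma+\eps$. If it is a policy, extend it arbitrarily to types outside $T$. Running it with $\tau$ in place of $\tau_b$ changes its loss by at most $K\eta\le\eps$. The four events hold together with probability at least $1-4\eps>0$, which also shows that $\gamma\ge-1$. Let $\ell_b\le1$ be the loss of the algorithm's output on $I_b$. We have shown that
\begin{equation}
\label{eq:sampled}
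 \E\Bigl[\frac1B\sum_{b=1}^B\ell_b\Bigr]\le\gamma+2\eps+2\cdot4\eps=\gamma+10\eps .
\end{equation}

\paragraph{Passing to the true instance.}
Given $S$, the instance $I_0$ is independent of the output. Write $v_b=v(M_b)$. For evaluation we use
\[
 |u-v_b|=\int_0^1\bigl|\ind(y<u)-\ind(y<v_b)\bigr|\,dy .
\]
The integrand is affine in $\ind(y<v_b)$ with slope $\pm1$. Hence
\[
 \E\Bigl[\ell_0-\frac1B\sum_{b=1}^B\ell_b\Bigr]
 \le\int_0^1\E\Bigl|\frac1B\sum_{b=1}^B\ind(y<v_b)-\Pr(y<v_0\mid S)\Bigr|\,dy
 \le\frac1{\sqrt B}\le\eps .
\]

For learning, let $\hat\pi$ be the output. All $v_b$ have the same mean. By (i),
\[
 \E\bigl|V_b^{\hat\pi}-\hat\E g^b(\hat\pi)\bigr|\le\xi+K\cdot\eps/K\le2\eps
 \qquad(b=0,\dots,B).
\]
Since $0\le\hat\pi_{h,a}\le1$, conditional independence also gives
\[
 \E\Bigl[\frac1B\sum_{b=1}^B\hat\E g^b(\hat\pi)-\hat\E g^0(\hat\pi)\Bigr]
 \le\frac1H\sum_{h,a}\E\,\hat\E\Bigl|\frac1B\sum_{b=1}^Bg^b_{h,a}-\E[g^0_{h,a}\mid S]\Bigr|
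 \le\frac{kK}{\sqrt B}\le\eps .
\]
In both tasks, \eqref{eq:sampled} now yields $\E\ell_0\le\gamma+15\eps$. Rescaling $\eps$, we have proved the upper bound.

\begin{theorem}
\label{thm:upper}
For every specification and $\eps\in(0,1)$ there are a constant $C$ and a finite family $\mathcal P$ of patterns, each with $\lceil(15kK/\eps)^2\rceil$ worlds, such that for every class $\Theta$, every $d\ge1$ and every $n\ge Cd$,
\[
 R_n\le\eps+\max\{\Gamma(P):P\in\mathcal P\text{ is $d$-shattered by }\Theta\}.
\]
\end{theorem}

To combine the two bounds, define the \emph{dimension of $\Theta$ at level $\gamma$} by
\[
 d_\gamma=\sup\{d\ge1:\Theta\text{ $d$-shatters a pattern of cost greater than }\gamma\},
\]
with $d_\gamma=0$ if there is no such $d$. Let $n(\gamma)$ be the least $n$ with $R_n\le\gamma$, or $\infty$ if there is none. Because $\mathcal P$ is finite, for large $d$ each of its $d$-shattered members is always shattered. Theorems~\ref{thm:lower} and~\ref{thm:upper} thus give our main result.

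\begin{theorem}
\label{thm:main}
For every specification and every class $\Theta$, in both evaluation and learning,
\[
 R_\infty=\sup\{\Gamma(P):P\text{ is always shattered by }\Theta\}.
\]
Moreover, for all $\gamma$ and all $\eps\in(0,1)$,
\[
 n(\gamma+\eps)\le C\,(d_\gamma+1)
 \qquad\text{and}\qquad
 n(\gamma-\eps)\ge\frac1H\sqrt{\frac{\eps\,d_\gamma}{|Z|}}-1,
\]
where $C$ depends only on the specification and $\eps$. In particular, every positive level of loss can be guaranteed from finitely many episodes if and only if $d_\gamma<\infty$ for all $\gamma>0$.
\end{theorem}

Neither dependence on $d_\gamma$ can be improved. For the first, consider binary classification: $H=1$, the feedback is the label, a correct guess earns one, and $v=1$. A pattern whose sets $A_{b,t}$ are all singletons has cost at most zero. The pattern with one world, one type and label set $\{0,1\}$ has cost $\frac12$. So for $0\le\gamma<\frac12$, $d_\gamma$ is the VC dimension, and the sample complexity at small fixed error is linear in it \citep{BEHW}.

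For the second, let $H=1$ and let the label be the bias of a coin whose toss is the feedback. Let $\Theta$ consist of all maps $[d]\to\{0,1\}$ and the constant map $\frac12$. Let $v$ indicate that all labels equal $\frac12$. The pattern with label sets $\{0,1\}$ and $\{\frac12\}$ in two worlds has cost $\frac12$ and is $d$-shattered. However, $O(\sqrt d)$ episodes contain, with high probability, any prescribed number of disjoint pairs with equal contexts. Checking these pairs for unequal feedback determines $v$ to any fixed accuracy.

\section{Applications}
\label{sec:apps}

We apply the theorem to two families of problems with real-valued classes. In each case the remaining work is a population calculation.

\subsection{Contextual Bandits}

Let $H=1$. Describe a context by a triple $(Q,\varrho,w)$. Here $Q$ is the joint law of the logged action and feedback, $\varrho\in[0,1]^k$ is the vector of expected rewards, and $w\in[0,1]$ is a benchmark. A model $\Theta$ is any nonempty set of maps from contexts to triples. The context distribution is arbitrary with finite support, and $v=\E_x[w]$. Taking $w=\varrho_{\pi(x)}$ gives evaluation of $\pi$. Letting $\pi$ vary with $\theta$ gives regret against a policy class. A random reward in $[0,1]$ can be replaced by a coin toss with the same mean. We do not assume overlap or unconfoundedness.

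Measure distance between triples in $\ell_1$. Call finite nonempty sets of triples $A_1,\dots,A_B$ \emph{shattered in the limit} if the following holds. For all $d$ and $\eps>0$ there are contexts $x_1,\dots,x_d$ such that every element of $A_1^d\cup\dots\cup A_B^d$ is within $\eps$, in each coordinate, of $(\theta(x_i))_{i\le d}$ for some $\theta\in\Theta$. Call triples $(Q,\varrho_b,w_b)$, $b\le B$, \emph{confusable} if they share the same $Q$ and the $b$th lies in $\conv A_b$, for some sets that are shattered in the limit.

To use Theorem~\ref{thm:main}, let $Z$ be a finite $\eps$-net of the triples, and round each $\theta(x)$ to a nearest point of $Z$. Let the specification allow at each state any $(Q,\varrho)$ within $\eps$ of its label, and compute $v$ from the labels. Every original instance is an instance of this rounded problem, up to a change of $\eps$ in $v$. Every rounded instance is within $2\eps$, state by state, of an original one. The risk $R_n^\eps$ of the rounded problem therefore satisfies
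\begin{equation}
\label{eq:round}
 R_n-\eps\le R_n^\eps\le R_n+O(n\eps).
\end{equation}

Given confusable triples, choose the net to contain every $A_b$. The rounded class always shatters the one-type pattern with $A_{b,t}=L_b=A_b$. This pattern has a $0$-realization with one state per label, weighted by the convex coefficients. Its regret is $\min_a\frac1B\sum_b(w_b-\varrho_{b,a})$ for learning, and $\frac12|w_1-w_2|$ for evaluation with $B=2$. By Theorem~\ref{thm:lower} and \eqref{eq:round}, letting $\eps\to0$, these are lower bounds on every $R_n$.

Conversely, fix an accuracy $\eps'$ in Theorem~\ref{thm:upper}. The number $B$ of worlds does not depend on the net. For each $\eps$, some always shattered pattern with $B$ worlds has cost at least $R_\infty-\eps-\eps'$. Take $\eta$-realizations with $\eta\to0$ whose regrets tend to this cost. Pass to a subsequence along which the probability of each type, and the mean triple within it, converge in every world. In the limit, $\bot$ has probability zero. The worlds share their type probabilities, and they share the mean of $Q$ on each type of positive probability.

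For learning, the limiting regret is the average over types of $\min_a\frac1B\sum_b(w_b-\varrho_{b,a})$. Choose a type $t$ that attains at least this average. For evaluation, the regret is at most half the largest gap between the targets of two worlds. Keep those two worlds, and choose a type $t$ with at least that gap. The mean triple of type $t$ in world $b$ is within $\eps$ of $\conv A_{b,t}$. By Carath\'eodory's theorem, the number of points of $A_{b,t}$ needed for this is bounded independently of $\eps$. Let $\eps\to0$ along a subsequence on which these points and their weights converge. The limiting sets are shattered in the limit, so the limiting triples are confusable. Since $\eps'$ was arbitrary, the lower bounds are tight.

\begin{theorem}
\label{thm:bandit}
For every contextual bandit model,
\[
 R_\infty^{\mathrm{evaluation}}=\sup\frac{w_1-w_2}{2},
 \qquad
 R_\infty^{\mathrm{learning}}=\sup\ \min_{a\in\A}\frac1B\sum_{b=1}^B(w_b-\varrho_{b,a}),
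\]
where the suprema are over confusable pairs and confusable tuples, respectively.
\end{theorem}

For given sets $A_b$, each supremum is a linear program. For the union model of Section~\ref{sec:def}, the first formula gives exactly $\frac16$.

The formula also settles the setting of \citet{DLL} with inexact models. Let $\X$ be infinite and $k\ge2$. Fix estimates $\hat\varrho(x)\in[\bar\Delta,1-\bar\Delta]$ and $\hat p(x)\in[\kappa,1/(1+\bar\delta)]$ for the target action, where $\kappa>0$ and $\bar\delta<1$. Assume only that $|\Delta|\le\bar\Delta$ and $|\delta|\le\bar\delta$ at every context. Choose distinct contexts along which $(\hat\varrho,\hat p)$ converges, and let $\sigma=\pm1$ have mean $\bar\delta$. In two worlds take $\delta=\bar\delta\sigma$, with $\Delta=\bar\Delta\sigma$ in one and $\Delta=-\bar\Delta\sigma$ in the other. Let the remaining probability go to an action with zero reward. Both worlds have $\E[(1-\delta)\Delta]=0$, so they have the same mean $Q$. Their values are $\hat\varrho\mp\bar\Delta\bar\delta$. Together with the DR bias formula, this gives $R_\infty=\bar\Delta\bar\delta$. Thus DR is asymptotically minimax here, including the constant.

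\subsection{Sequential Double Robustness}

Now let $H$ be arbitrary and $k\ge2$. We evaluate a fixed policy, whose action we call $1$. The feedback is a binary reward. Let $f(s)$ be the expected total remaining reward under this policy, and let $p(s)=p(1\mid s)$. The target is $v=\E f(s_1)$. Contexts at step $h$ lie in $\X_h$, and these sets are disjoint. A model $\Theta$ is any set of maps from contexts to $[0,1]\times[\kappa,1]$, where $\kappa>0$. We assume that $(f(s),p(s))=\theta(x(s))$ for some $\theta\in\Theta$ and all $s$. Transitions are otherwise arbitrary. Define
\[
 \beta_h=\sup\bigl\{|f-f'|\,|p-p'| : \text{the set }\{(f,p),(f',p')\}\text{ is shattered in the limit on }\X_h\bigr\}.
\]
For product models this is a form of the mutual shattering of \citet{HP}.

Round to an $\eps$-net, and include the step in the label. Let the specification require that $(f(s),p(s))$ lie in $[0,1]\times[\kappa,1]$ and within $\eps$ of the label. This only adds instances. Consider one world of an $\eta$-realization of an always shattered pattern. If two states in layer $h$ share a type other than $\bot$, then $\Theta$ shatters their pairs $(f,p)$ up to error $2\eps$, for every $d$. Let $\beta_h^\eps$ be the supremum of $|f-f'|\,|p-p'|$ over all pairs shattered in this sense. By compactness, $\beta_h^\eps\to\beta_h$ as $\eps\to0$.

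Let $\mathcal H_h$ be the masked history just before $a_h$. Put $\bar p_h=\E[p(s_h)\mid\mathcal H_h]\ge\kappa$, and define
\[
 \omega_h=\prod_{j\le h}\frac{\ind(a_j=1)}{\bar p_j},\qquad\omega_0=1,\qquad U=\sum_{h=1}^H\E[\omega_ho_h].
\]
Each $\omega_h$ has mean one. With $f(s_{H+1})=0$, the Bellman equation gives $\E[\omega_h(o_h+f(s_{h+1}))]=\E[\omega_hf(s_h)]$. Summing over $h$,
\[
 U-v=\sum_h\E\bigl[(\omega_h-\omega_{h-1})f(s_h)\bigr]
 =\sum_h\E\Bigl[\frac{\omega_{h-1}}{\bar p_h}\Cov\bigl(f(s_h),p(s_h)\mid\mathcal H_h\bigr)\Bigr].
\]
A covariance equals $\frac12\E[(f-f')(p-p')]$ for an independent copy $(f',p')$. Hence
\[
 |U-v|\le\frac1{2\kappa}\sum_h\beta_h^\eps+H\kappa^{-H}\eta .
\]
The number $U$ depends only on the masked law. It is continuous on the compact set of laws with all $\bar p_h\ge\kappa$, because the weights are bounded and converge on histories of positive limiting probability. So as $\eta\to0$, all worlds have the same $U$ up to $o(1)$. Answering with the $U$ of the first world, clipped to $[0,1]$, shows that the pattern costs at most $\sum_h\beta_h^\eps/(2\kappa)$. Theorem~\ref{thm:main} transfers this bound to $R_\infty$.

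For a converse, suppose that $\Theta$ is a product of $2H$ classes, one for $f$ and one for $p$ at each step. Suppose also that the classes for $f$ contain all constants in $[0,1]$. If $\{(f,p),(f',p')\}$ is shattered in the limit on $\X_h$, then so is $\{f,f'\}\times\{p,p'\}$. Let one world mix $(f,p)$ and $(f',p')$ with weights proportional to $p'$ and $p$. Let a second world do the same with $f$ and $f'$ exchanged. Give other actions zero reward. The two worlds have the same means of $p$ and $pf$, while their values differ by $|f-f'|\,|p-p'|/(p+p')$. By Theorem~\ref{thm:bandit}, the one-step problem on $\X_h$ has risk at least $\beta_h/4$. Embed it at step $h$ by giving every other layer one state and zero reward. The value function is then constant on each of those layers, so the model holds. This proves both parts of the following theorem.

\begin{theorem}
\label{thm:seq}
For every model, $R_\infty\le\frac1{2\kappa}\sum_h\beta_h$. For product models whose value classes contain the constants, $R_\infty\ge\frac14\max_h\beta_h$. For these product models, uniformly consistent evaluation is possible if and only if $\beta_1=\dots=\beta_H=0$.
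\end{theorem}

In comparison, sequentially doubly robust estimators need a consistent estimate of $f$ or of $p$ at each step \citep{Luedtke,RRB}. Theorem~\ref{thm:seq} needs neither. For example, let each context consist of two real scores. Suppose that $f$ is nondecreasing in both, while $p$ is nondecreasing in the first and nonincreasing in the second. Neither function can be learned uniformly over context distributions, since each is unrestricted on an infinite antichain of its order. But any two contexts are comparable in one of the two orders. Hence every $\beta_h$ is zero, and the policy can be evaluated at any fixed horizon.

\section{Conclusions}

Offline evaluation and learning are possible exactly when the answer remains identified under the hidden confounders that the function class can imitate. For each specification and accuracy, a finite list of patterns governs all classes at once. The sample size needed is at most linear in the number of contexts on which a costly pattern is shattered. Double robustness is one way of ensuring that the shattered patterns cost nothing.

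The result concerns information, and our algorithm is not efficient. Its constant grows very quickly with the horizon and the inverse accuracy, so it does not give sharp rates in those parameters. Assumptions that quantify over the whole class, such as Bellman completeness, are not directly covered. It remains open to treat multi-step learning without overlap, and to determine where between $\sqrt{d_\gamma}$ and $d_\gamma$ a given problem lies.

\appendix

\section{Reduction to Finite Priors}
\label{app:minimax}

Suppose that, for every finitely supported prior, some randomized algorithm has expected loss at most $r$. Fix a finite set of instances. Only finitely many data sets and histories can occur under them. For learning, apply von Neumann's minimax theorem to the resulting finite game. For evaluation, apply the convex minimax theorem to estimates in $[0,1]$; averaging removes randomization without increasing the loss. In both cases we get one algorithm with risk at most $r$ on the whole finite set.

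Represent an algorithm by a number in $[0,1]$ for each data set, or by a distribution on $\A$ for each data set and history. A mixture of policies has such a representation, obtained by conditioning on its past actions. The space of algorithms is compact in the product topology. The risk on one instance is a continuous function of finitely many coordinates. The closed sets $\{\text{risk on }I\le r\}$ thus have the finite intersection property, and so they have a common point. Hence $R_n\le r$.

\section{Proof of Lemma~\ref{lem:pajor}}
\label{app:pajor}

The empty set is full exactly when $W$ is nonempty, which settles $D=0$. For $D\ge1$, let $W_z$ be the slice of $W$ with last coordinate $z$. Condition on $F'=F\cap[D-1]$, and put $E=\{z:F'\text{ is full for }W_z\}$.

We claim that $F$ is full with conditional probability at least $q_D(E)$. This is trivial if $E$ is empty. If $E\supseteq A_D$, then both $F'$ and $F'\cup\{D\}$ are full for $W$. Otherwise $E$ is nonempty and misses an element of $A_D$. Then $F'$ is full for $W$, and the conditional probability is at least $1-\alpha\ge q_D(E)$. Averaging over $F'$ and using induction,
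\[
 \Pr(F\text{ is full for }W)\ge\sum_zq_D(z)\Pr(F'\text{ is full for }W_z)\ge q(W).
\]

\end{document}
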